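\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cf}{\mathcal{C}_f}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cx}{\mathring{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\RP}{\mathrm{RP}}
\newcommand{\Ppoly}{\mathrm{P/poly}}
\DeclareMathOperator{\clip}{clip}

\title{Abs-Linearization in Polynomial Time:\\ Subgradient Rates and a Threshold for Inexact Frank-Wolfe Oracles}
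\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Abs-Smooth Frank-Wolfe method minimizes a convex abs-smooth function to accuracy $\cO(\Cf/T)$ with $T$ abs-linearizations, where the curvature constant $\Cf$ measures the error of the piecewise linear models. These models need not be convex. We ask how much of the guarantee remains when only polynomial time may be spent on them. Assuming $\NP\not\subseteq\Ppoly$, we show that the optimal dimension-free guarantee is then $GR/\sqrt{T+1}$ for $G$-Lipschitz objectives on polytopes of radius $R$. This is the guarantee of the subgradient method, including its constant. For each fixed $T$ and $\eta>0$, the lower bound holds on $n$-dimensional instances where a single abs-linearization, minimized exactly, gives an error that is smaller by a factor $n^{1-\eta}$. We also locate the threshold for inexact oracles: the inner problem can be solved efficiently with inexactness parameter $\cO(n)$, but not with $n^{1-\eta}$ unless $\NP=\RP$.
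\end{abstract}

\section{Introduction}

Many methods for constrained optimization replace the objective by a local model and minimize that model over the feasible set. The Frank-Wolfe algorithm \cite{FW56,Ja13} does so with linear models of a smooth function. We consider the problem
\begin{equation}\label{eq:p}
f^*=\min_{x\in C} f(x),
\end{equation}
where $C\subseteq\R^n$ is a polytope and $f$ is convex on $C$ and \emph{abs-smooth}, i.e., evaluated by a program made of smooth operations and absolute values. For such functions, Griewank's \emph{abs-linearization} \cite{Gr13} supplies piecewise linear models with a second-order error.

Suppose that $f$ is $G$-Lipschitz and that $C$ lies in a Euclidean ball of radius $R$. With $T$ subgradients one can reach the error $GR/\sqrt{T+1}$, and in high dimension nothing better is possible \cite{NY83,DT16}. Abs-linearizations carry more information. The Abs-Smooth Frank-Wolfe algorithm (ASFW) of Kreimeier, Pokutta, Walther and Woodstock \cite{KPWW23} minimizes one piecewise linear model per iteration. Tadinada, Pokutta and Walther \cite{TPW26} proved that for convex $f$ its iterates satisfy
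\begin{equation}\label{eq:rate}
f(x_T)-f^*\le \frac{4(1+\epsilon)\,\Cf}{T+1},
\end{equation}
where $\Cf$ is a curvature constant and $\epsilon\ge0$ measures the inexactness of the inner solves. Similar rates are known for composite problems whose models are convex by construction \cite{VDJF23}. The bound \eqref{eq:rate} requires no convexity of the models, and, as pointed out in \cite{TPW26}, convexity of $f$ does not imply it.

This raises the question of whether \eqref{eq:rate} can be realized efficiently. Minimizing an arbitrary piecewise linear program is NP-hard, and testing local convexity of an abs-linearization is co-NP-complete \cite{WG19}. These facts do not decide the question. The models that occur here are close to a convex function, they only have to be minimized approximately, and a method other than ASFW might never minimize them at all.

We give a negative answer for all polynomial-time methods. Assume $\NP\not\subseteq\Ppoly$ and fix $T$ and $\eta>0$. Theorem~\ref{thm:main} shows that every randomized polynomial-time method using $T$ abs-linearizations has instances on which, with high probability, its output $\hat x$ satisfies
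\[
f(\hat x)-f^*\ \ge\ (1-\eta)\frac{GR}{\sqrt{T+1}}\ \ge\ n^{1-\eta}\,\Cf .
\]
Known tools give efficient methods with errors $GR/\sqrt{T+1}$ and $\cO(n\Cf/T)$. Hence neither the constant in the first bound nor the exponent of $n$ in the second can be improved. The theorem also covers growing $T$. To reach accuracy $\Cf$, polynomial-time methods need $n^{1/3-o(1)}$ abs-linearizations, whereas one suffices if computation is free. Some complexity assumption is unavoidable, since under $\mathrm{P}=\NP$ the inner problems can be solved exactly. For a single inner problem, $\NP\ne\RP$ already excludes $\epsilon=n^{1-\eta}$ (Corollary~\ref{cor:oracle}).

The closest earlier results concern functions that are uniformly close to a convex one. Belloni, Liang, Narayanan and Rakhlin \cite{BLNR15} minimize such a function up to $\cO(n)$ times the perturbation. Singer and Vondr\'ak \cite{SV15} and Li and Risteski \cite{LR16} prove lower bounds, and the latter show that the factor $n$ is essentially necessary. These lower bounds concern one function that is accessed through its values. They do not apply here, because an abs-linearization is handed over as an explicit formula, and further ones may be requested adaptively, each exact to first order at its base point. Lower bounds for linear minimization oracles, such as \cite{Ja13,Po26}, do not apply either, since our feasible set is explicit. Indeed, by \eqref{eq:rate} no purely information-theoretic argument can give our result.

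The proof combines several known ideas. The objective is a staggered maximum in the style of Nemirovski \cite{NY83,Ne94}. Each of its terms hides a codeword of the unique satisfying assignment of a formula, a device due to Dobzinski and Vondr\'ak \cite{DV12} in submodular optimization. We use the codes of Parvaresh and Vardy \cite{PV05,GUV09}, and we treat adaptivity by a counting argument of Kraj\'i\v{c}ek, Pudl\'ak and Takeuti \cite{KPT91}. The new ingredient is a representation of the objective with very small curvature in which each abs-linearization gives away at most one assignment that could not be decoded from its base point.

Section~\ref{sec:abs} fixes the setting and shows by an example that local inner solves can fail. Section~\ref{sec:main} contains the construction, the lower bounds and the matching upper bounds. Section~\ref{sec:out} lists what remains open.

\section{Abs-smooth functions and polynomial-time methods}\label{sec:abs}

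We follow the terminology of \cite{Gr13,TPW26}.

\begin{definition}[Abs-smooth form, piecewise linearization]
An \emph{abs-smooth form} of $f:\R^n\to\R$ is a recursion
\[
z_i=F_i(x,z_1,\dots,z_{i-1},|z_1|,\dots,|z_{i-1}|),\quad i=1,\dots,s,\qquad f(x)=\varphi(x,z),
\]
with continuously differentiable $F_i$ and $\varphi$. Given $\cx$, replace every $F_i$ and $\varphi$ by its first-order Taylor polynomial at the arguments it receives for $x=\cx$, and keep the absolute values. The resulting function is the \emph{piecewise linearization} $f_{PL,\cx}$. We call the list of coefficients of these Taylor polynomials the \emph{abs-linear form} at $\cx$.
\end{definition}

The model depends on the abs-smooth form, which is regarded as part of the problem. The abs-linearization is $\Delta f(\cx;y-\cx)=f_{PL,\cx}(y)-f(\cx)$.

\begin{definition}[Curvature bound]
A number $\Cf$ is a \emph{curvature bound} on $C$ if
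\[
|f(y)-f_{PL,x}(y)|\le \tfrac12\alpha^2\Cf
\quad\text{whenever } y=x+\alpha(v-x),\ x,v\in C,\ \alpha\in(0,1].
\]
\end{definition}

With $\alpha_t=2/(t+2)$, ASFW chooses $v_t\in C$ such that
\begin{equation}\label{eq:sub}
\Delta f(x_t;\alpha_t(v_t-x_t))\le\min_{v\in C}\Delta f(x_t;\alpha_t(v-x_t))+\tfrac12\epsilon\alpha_t^2\Cf
\end{equation}
and sets $x_{t+1}=x_t+\alpha_t(v_t-x_t)$. Since $\alpha_0=1$ and the model is within $\Cf/2$ of $f$ on all of $C$, the first step already gives
\begin{equation}\label{eq:onestep}
f(v_0)-f^*\le(1+\epsilon/2)\,\Cf .
\end{equation}

The inner solver of \cite{KPWW23,TPW26} is the adapted active signature method (AASM). It first minimizes the model over the closure of the region in which the signs of the $z_i$ are those at $x_t$, and it stops as soon as it has found a local minimizer. This can fail even for a linear objective.

\begin{example}[Local solves]
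On $C=[-1,1]$, the form
\[
z_1=x,\qquad z_2=x(2-x),\qquad z_3=|z_2|-(2-x)|z_1|,\qquad f(x)=-x+\tfrac12z_3
\]
represents $f(x)=-x$. For $\cx\in[-1,0)$ one computes
\[
f_{PL,\cx}(y)=-y+\max\{0,\cx^2+(2-2\cx)y\}-(2-\cx)\max\{0,y\}.
\]
The first kink is $\hat y=-\cx^2/(2-2\cx)\in(\cx/2,0)$. The slope is $-1$ to its left and $1-2\cx>0$ immediately to its right, so $\hat y$ is a strict local minimizer. If $\cx=x_t$ and $|x_t|\le\alpha_t$, then $\hat y$ is within reach of the step, and AASM yields $x_{t+1}=\hat y$. Starting from $x_0=-1$, induction gives $-\alpha_t\le-2^{-t}\le x_t<0$. Thus $f(x_t)-f^*>1$ for all $t$, although the computed Frank-Wolfe gap $(x_{t+1}-x_t)/\alpha_t$ tends to zero.
\end{example}

The example concerns one solver. The following definition covers ASFW and its heavy ball variant \cite{TPW26} with any efficient inner solver, as well as every other efficient use of abs-linearizations.

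\begin{definition}[Instance, polynomial-time method]\label{def:method}
An \emph{instance} consists of a full-dimensional rational polytope $C\ni0$ given by inequalities, an abs-smooth form of a function $f$ that is convex on $C$, a budget $T\ge1$, and positive rationals $G^2,R^2,\Cf$. Here $f$ is $G$-Lipschitz on $C$ for $\|\cdot\|_2$, one has $\|x\|_2\le R$ on $C$, and $\Cf$ is a curvature bound.

A \emph{query} is a rational point $\cx\in C$, and its \emph{answer} is the abs-linear form at $\cx$. The instance has \emph{size} at most $\Lambda$ if $T$ and the encoding length of $(C,G^2,R^2,\Cf)$ are at most $\Lambda$, and every query of $b$ bits has a rational answer of at most $\Lambda b$ bits.

A \emph{polynomial-time method} is a randomized algorithm that reads $C$, $G^2$, $R^2$, $\Cf$, $T$ and $\Lambda$, makes at most $T$ adaptive queries, and returns $\hat x\in C$ in time polynomial in $\Lambda$.
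\end{definition}

The method has no other access to $f$. An answer determines $f(\cx)$, and the models already received may be evaluated and inspected without further queries.

\section{The hard instances and their analysis}\label{sec:main}

We begin with the construction and its basic properties. We then derive the lower bounds and compare them with what efficient methods achieve.

Throughout, $r\ge3$ is a fixed integer and $k\ge r+1$ is a power of two. ``Polynomial'' means polynomial in $k$ and in the length of any rational input, with an exponent that may depend on $r$. Put
\begin{equation}\label{eq:param}
q=k^{r+3},\qquad \ell=q/k,\qquad m=q^{r+1},\qquad \theta=k^{3-r^2}.
\end{equation}
The index set $I=\F_q\times\F_q^r$ has $m$ elements. Our basic feasible set is the product of simplices
\[
K=\Big\{x\in\R^I:\ x\ge0,\ \sum_{b\in\F_q^r}x_{a,b}\le1\ \text{ for all }a\in\F_q\Big\}.
\]
A \emph{PL program} is a straight-line program of rational affine operations and absolute values. PL programs of polynomial size can compute minima and maxima, can sort, and can compute $\clip(t;c,c')=\min\{\max\{t,c\},c'\}$.

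\subsection{Construction of the objective}

Fix an irreducible polynomial $E\in\F_q[X]$ of degree $k$. In characteristic two, the field and $E$ can be constructed in deterministic polynomial time \cite{Sh90}. Let $h=k^r$. For $\omega\in\{0,1\}^k$ define
\[
p_\omega=\sum_{i=1}^k\omega_iX^{i-1},\qquad p_{\omega,i}=p_\omega^{\,h^i}\bmod E,\qquad
e_\omega(a)=\big(p_{\omega,0}(a),\dots,p_{\omega,r-1}(a)\big).
\]
The set $S_\omega=\{(a,e_\omega(a)):a\in\F_q\}\subseteq I$ is the Parvaresh-Vardy codeword of $\omega$. The next lemma is from \cite{PV05,GUV09}. We include the proof to verify our parameters.

\begin{lemma}[List recovery]\label{lem:code}
Given $B\subseteq I$ with $|B|\le q/\theta$, one can compute in polynomial time a list containing every $\omega$ with $|S_\omega\cap B|\ge\ell$.
\end{lemma}

\begin{proof}
The polynomials $Q(X,Y_0,\dots,Y_{r-1})$ of degree less than $k^{r+1}$ in $X$ and less than $h$ in each $Y_i$ form a space of dimension $k^{r^2+r+1}>k^{r^2+r}=q/\theta$. By linear algebra we find such a $Q\ne0$ that vanishes on $B$. Since $E$ has no root in $\F_q$, we may divide by a power of $E$ and assume that $E$ does not divide $Q$.

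Let $|S_\omega\cap B|\ge\ell$. The univariate polynomial $Q(X,p_{\omega,0},\dots,p_{\omega,r-1})$ has at least $\ell$ roots. Its degree is less than $k^{r+1}+rhk=(r+1)k^{r+1}\le\ell$, so it is zero. Hence $p_\omega$, as an element of the field $\F_q[X]/(E)$, is a root of
\[
Q^*(Y)=Q(X,Y,Y^h,\dots,Y^{h^{r-1}})\bmod E .
\]
Distinct monomials in the $Y_i$ become distinct powers of $Y$. Therefore $Q^*$ is nonzero, and its degree is less than $h^r$. In characteristic two its roots can be found in deterministic polynomial time \cite{Be70}.
\end{proof}

Let $\cU_k$ be the set of CNF formulas that are encoded by at most $k$ bits and have exactly one satisfying assignment. For $\psi\in\cU_k$, we pad this assignment with zeros to a string $\omega\in\{0,1\}^k$ and call it the \emph{witness} of $\psi$. Write $S_\psi=S_\omega$ and define
\[
\mu(c)=\frac1q\min_{\substack{A\subseteq\F_q\\|A|=q-\ell}}\ \sum_{a\in A}c_a\quad(c\in\R^{\F_q}),\qquad
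g_\psi(x)=\mu\big((x_{a,e_\omega(a)})_{a\in\F_q}\big).
\]
Thus $\mu$ discards the $\ell$ largest entries of $c$, and a PL program computes it by sorting. The function $g_\psi$ is concave. On $K$ it takes values in $[0,1-1/k]$, and its value at the indicator vector $\one_{S_\psi}\in K$ is $1-1/k$. Moreover,
\begin{equation}\label{eq:lip}
|g_\psi(x)-g_\psi(y)|\le\min\{\|x-y\|_\infty,\ q^{-1/2}\|x-y\|_2\}.
\end{equation}

For $x\in K$, the set $B=\{i:x_i\ge\theta\}$ has at most $q/\theta$ elements. We can apply Lemma~\ref{lem:code} to it and test every string on the list against $\psi$. If this finds the witness, we say that \emph{$x$ decodes $\psi$}. If $|S_\psi\cap B|<\ell$, then all entries that $\mu$ retains are smaller than $\theta$, and so $g_\psi(x)<\theta$. Hence
\begin{equation}\label{eq:dec}
x\in K,\quad g_\psi(x)\ge\theta\qquad\Longrightarrow\qquad x\text{ decodes }\psi .
\end{equation}
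This allows us to write down an approximation of $g_\psi$ without knowing the witness. To pass from Boolean circuits to continuous programs we average over shifts, a technique from \cite{DGP09,CDT09}.

\begin{lemma}[Approximation without the witness]\label{lem:public}
There is a polynomial-time algorithm that maps a formula $\psi$ of at most $k$ bits to a PL program $P_\psi$ such that, if $\psi\in\cU_k$, then $|P_\psi-g_\psi|\le4\theta$ on $K$.
\end{lemma}

\begin{proof}
For $y\in K\cap\theta\mathbb Z^I$, let $\hat g(y)=g_\psi(y)$ if $y$ decodes $\psi$, and $\hat g(y)=0$ otherwise. By \eqref{eq:dec}, $|\hat g(y)-g_\psi(y)|\le\theta$. The number $\hat g(y)$ is an integer multiple of $\theta/q$ and is computable from $(\psi,y)$ in polynomial time.

We can therefore construct from $\psi$ a Boolean circuit with inputs $\beta_{i,l}$, where $i\in I$ and $1\le l\le1/\theta$, that outputs the binary digits of $\hat g(y)$ whenever the vector $y_i=\theta\sum_l\beta_{i,l}$ lies in $K$. Replace AND, OR and NOT by $\min$, $\max$ and $t\mapsto1-t$, add the outputs with their binary weights, and clip the sum to $[0,1]$. This gives a PL program $\Gamma$ with values in $[0,1]$ that returns $\hat g(y)$ on those Boolean inputs.

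Let $J=m/\theta$ and $\zeta=\theta/J$, and set
\[
\beta^\sigma_{i,l}(x)=\clip\Big(\frac{x_i-l\theta}{\zeta}-\sigma;\,0,1\Big),\qquad
P_\psi(x)=\frac1J\sum_{\sigma=0}^{J-1}\Gamma(\beta^\sigma(x)).
\]
Fix $x\in K$. The entry $\beta^\sigma_{i,l}(x)$ fails to be Boolean only if $x_i$ lies in the open interval $(l\theta+\sigma\zeta,\ l\theta+(\sigma+1)\zeta)$. These intervals are disjoint for distinct pairs $(l,\sigma)$. Hence $\beta^\sigma(x)$ is Boolean for all but at most $m$ values of $\sigma$.

If $\beta^\sigma(x)$ is Boolean, then $y_i=\theta\,|\{l:x_i>l\theta+\sigma\zeta\}|$, so that $x_i-2\theta\le y_i\le x_i$. Thus $y\in K$, and \eqref{eq:lip} gives $|\Gamma(\beta^\sigma(x))-g_\psi(x)|\le3\theta$. The remaining shifts add at most $m/J=\theta$ to the error of the average.
\end{proof}

Now let $N\ge2$ and $\psi_1,\dots,\psi_N\in\cU_k$. Put $\delta=1/(kN)$ and assume that
\begin{equation}\label{eq:small}
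192\,\theta\le\delta .
\end{equation}
In particular, $N$ is polynomial in $k$. The feasible set is $C=K^N$, of dimension $n=Nm$. For $x=(x^1,\dots,x^N)$ let
\[
u_j(x)=g_{\psi_j}(x^j)+j\delta,\qquad \tilde u_j(x)=P_{\psi_j}(x^j)+j\delta,
\]
so that $|u_j-\tilde u_j|\le4\theta$ on $C$. We define $f$ by the following program, in which $j=1,\dots,N$:
\begin{align}
\rho_j&=\tilde u_j-\min_i\tilde u_i,\qquad \chi_j=\clip(2-4\rho_j/\delta;\,0,1),\label{eq:f1}\\
w^j&=\chi_j^2\,\one_{S_{\psi_j}}\in\R^I,\label{eq:f2}\\
H_j&=\mu\Big(\Big(\sum_b\min\{x^j_{a,b},w^j_{a,b}\}\Big)_{a\in\F_q}\Big)+j\delta,\label{eq:f3}\\
f(x)&=-\min_j\,\clip(H_j;\,\tilde u_j-4\theta,\,\tilde u_j+4\theta).\label{eq:f4}
\end{align}
Taking one variable $z_i$ for each intermediate result, including each of the $Nm$ entries of $w$, gives an abs-smooth form of polynomial size. Lines \eqref{eq:f1}, \eqref{eq:f3} and \eqref{eq:f4} are PL programs that can be constructed from the formulas in polynomial time. The only non-affine smooth operations are the squares in \eqref{eq:f2}, and the witnesses enter only through their coefficients. Note that $\chi_j=1$ if $\rho_j\le\delta/4$, and $\chi_j=0$ if $\rho_j\ge\delta/2$.

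Since affine operations are unchanged by linearization, $f_{PL,\cx}(y)$ is computed by running the same program at $y$ with \eqref{eq:f2} replaced by
\begin{equation}\label{eq:f2lin}
w^j=\big(2\chi_j(\cx)\chi_j(y)-\chi_j(\cx)^2\big)\,\one_{S_{\psi_j}} .
\end{equation}

\begin{lemma}[Convexity and curvature]\label{lem:curv}
On $C$ one has $f=-\min_ju_j$. For $\cx,y\in C$ and $\lambda=\min\{\|y-\cx\|_\infty,\ q^{-1/2}\|y-\cx\|_2\}$,
\begin{equation}\label{eq:err}
|f(y)-f_{PL,\cx}(y)|\le2^{11}\,\theta\,\delta^{-2}\lambda^2 .
\end{equation}
Consequently $f$ is convex on $C$, and one may take
\begin{equation}\label{eq:consts}
G=q^{-1/2},\qquad R=\sqrt{Nq},\qquad \Cf=2^{12}\,\theta\,\delta^{-2}=2^{12}N^2k^{5-r^2}.
\end{equation}
\end{lemma}

\begin{proof}
Fix $y\in C$. Let $\Phi(w)$ be the output of the program at $y$ when \eqref{eq:f2} is replaced by arbitrary vectors $w^j$. Both $u_j(y)$ and the $j$th clipped value in \eqref{eq:f4} are within $4\theta$ of $\tilde u_j(y)$. Therefore
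\begin{equation}\label{eq:any}
|\Phi(w)+\min_ju_j(y)|\le8\theta\qquad\text{for every }w .
\end{equation}
Call $j$ \emph{critical} if $\rho_j(y)\le8\theta$. For the same reason, the minimum in \eqref{eq:f4} and $\min_ju_j(y)$ are attained only at critical indices. If $w^j=\one_{S_{\psi_j}}$, then $H_j=u_j(y)$, because the entries of $y$ lie in $[0,1]$, and clipping does not change this value. Thus
\begin{equation}\label{eq:exact}
\Phi(w)=-\min_ju_j(y)\qquad\text{if } w^j=\one_{S_{\psi_j}}\text{ for all critical }j .
\end{equation}
By \eqref{eq:small}, every critical $j$ has $\chi_j(y)=1$. Hence \eqref{eq:f2} and \eqref{eq:exact} give $f(y)=-\min_ju_j(y)$.

Suppose that $\lambda\le\delta/16$. By \eqref{eq:lip}, $|\tilde u_i(\cx)-\tilde u_i(y)|\le\lambda+8\theta$ for all $i$. Every critical $j$ then satisfies
\[
\rho_j(\cx)\le8\theta+2(\lambda+8\theta)\le24\theta+\delta/8\le\delta/4 ,
\]
so that $\chi_j(\cx)=\chi_j(y)=1$. By \eqref{eq:f2lin} and \eqref{eq:exact}, $f_{PL,\cx}(y)=f(y)$. If instead $\lambda>\delta/16$, then \eqref{eq:any} bounds the error by $8\theta\le8\theta(16\lambda/\delta)^2$. This proves \eqref{eq:err}.

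Convexity and the value of $G$ follow from concavity of the $u_j$ and \eqref{eq:lip}. The set $C$ is a product of $Nq$ simplices, each contained in the unit ball, which gives $R$. Finally, $\lambda\le\alpha$ for $y=\cx+\alpha(v-\cx)$ with $v\in C$, which gives $\Cf$.
\end{proof}

These instances have polynomial size in the sense of Definition~\ref{def:method}. Indeed, the program consists of two PL programs of polynomial encoding length with one layer of squares between them. Each of the polynomially many coefficients in the answer to a $b$-bit query thus has $\cO(b)+k^{\cO(1)}$ bits.

\subsection{Lower bounds}

\begin{lemma}[One witness per query]\label{lem:leak}
Let $x\in C$ be rational, and call $j$ \emph{exposed} if $\chi_j(x)>0$.
\begin{enumerate}
\item[(a)] The exposed indices can be computed in polynomial time from $x$ and the formulas. Given also the witnesses of the exposed formulas, so can the abs-linear form at $x$.
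\item[(b)] There is at most one exposed $j$ such that $x^j$ does not decode $\psi_j$.
\item[(c)] If $f(x)-f^*\le1-2/k$, then $x^j$ decodes $\psi_j$ for every $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Line \eqref{eq:f1} does not involve the witnesses. The only coefficients of the abs-linear form that do are those in \eqref{eq:f2lin}, and they are all zero for an index $j$ with $\chi_j(x)=0$.

(b) Suppose that $i\ne j$ are exposed and neither block decodes its formula. By \eqref{eq:dec}, both $g_{\psi_i}(x^i)$ and $g_{\psi_j}(x^j)$ lie in $[0,\theta)$. Hence
\[
|\rho_i(x)-\rho_j(x)|=|\tilde u_i(x)-\tilde u_j(x)|\ge\delta-9\theta>\delta/2 .
\]
This is impossible, as $\rho_i(x)$ and $\rho_j(x)$ lie in $[0,\delta/2)$.

(c) The point with blocks $\one_{S_{\psi_j}}$ shows that $f^*\le-(1-1/k)-\delta$. If some $x^j$ does not decode $\psi_j$, then $f(x)\ge-u_j(x)>-\theta-N\delta=-\theta-1/k$. Since $\theta\le\delta$, it follows that $f(x)-f^*>1-2/k$.
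\end{proof}

A method that is accurate after $N-1$ queries therefore finds $N$ witnesses after being told only $N-1$ of them. The next lemma, a randomized version of the counting argument in \cite{KPT91}, turns this into small circuits for SAT. We use the theorem of Valiant and Vazirani \cite{VV86}: there is a randomized polynomial-time reduction that keeps unsatisfiable CNF formulas unsatisfiable and, with inverse polynomial probability, maps a satisfiable formula to one with exactly one satisfying assignment.

\begin{lemma}[Saving one witness]\label{lem:kpt}
Let $N=N(k)$ be polynomially bounded. Suppose that a randomized polynomial-time algorithm does the following for all sufficiently large powers of two $k$ and all $(\psi_1,\dots,\psi_N)\in\cU_k^N$. It adaptively requests the witnesses at no more than $N-1$ positions, and it outputs all $N$ witnesses with probability at least $1/k$. Then $\NP\subseteq\Ppoly$.
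\end{lemma}

\begin{proof}
Let $W\subseteq\cU_k$ be nonempty, and draw the $\psi_i$ independently and uniformly from $W$. Every run leaves some position unrequested. So there is a position $j$ such that, with probability at least $1/(kN)$, the algorithm outputs the witness of $\psi_j$ without requesting position $j$. By averaging, we can fix the random bits and the formulas $\psi_i$, $i\ne j$, so that this happens for at least a fraction $1/(kN)$ of all $\psi_j\in W$.

Hard-wire these bits, these formulas and their witnesses. Abort the computation if it requests position $j$ or exceeds its time bound. The result is a circuit of polynomial size that finds the witness for a fraction $1/(kN)$ of $W$.

Start with $W=\cU_k$, remove the formulas solved by the circuit, and repeat. Since $|\cU_k|<2^{k+1}$, no formula is left after $kN(k+1)$ rounds. Now run all these circuits on a given formula, and accept if one of them outputs a satisfying assignment. This circuit has polynomial size, accepts every formula in $\cU_k$, and rejects every unsatisfiable formula. Combining it with the Valiant-Vazirani reduction, repeating, and fixing the random bits as in \cite{Ad78} gives circuits of polynomial size for SAT.
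\end{proof}

\begin{theorem}[Lower bound for polynomial-time methods]\label{thm:main}
Assume $\NP\not\subseteq\Ppoly$. Fix a polynomial-time method and $\eta\in(0,1)$.
\begin{enumerate}
\item[(a)] For every $T\ge1$ there are instances with budget $T$ and arbitrarily large dimension $n$ on which, with probability at least $1-\eta$,
\[
f(\hat x)-f^*\ \ge\ (1-\eta)\frac{GR}{\sqrt{T+1}}\ \ge\ n^{1-\eta}\,\Cf .
\]
\item[(b)] For every $\tau\in(0,1/3)$ there are instances with arbitrarily large dimension $n$ and budget $T\ge n^\tau$ on which, with probability at least $1-\eta$,
\[
f(\hat x)-f^*\ \ge\ (1-\eta)\frac{GR}{\sqrt{T+1}}\ \ge\ n^{1-3\tau-\eta}\,\Cf .
\]
\end{enumerate}
In these instances $C$ is a product of simplices, the $F_i$ are polynomials of degree at most two, and $\varphi$ is affine.
\end{theorem}

\begin{proof}
We use the construction above with $N=T+1$. By \eqref{eq:consts}, $GR/\sqrt{T+1}=1$. With $\kappa=(r+1)(r+3)$, the dimension is $n=Nk^\kappa$.

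For (a), $N$ is constant. Choose $r$ with $r^2-5>(1-\eta)\kappa$. Then $\Cf\to0$ and $n^{1-\eta}\Cf\to0$ as $k\to\infty$.

For (b), let $\nu=\lfloor\tau\kappa/(1-\tau)\rfloor+1$ and $N=k^\nu$. Since $\nu>\tau(\nu+\kappa)$, one has $T=N-1\ge n^\tau$ for large $k$. Moreover,
\[
\Cf=2^{12}\,n^{-(r^2-5-2\nu)/(\nu+\kappa)},\qquad
\lim_{r\to\infty}\frac{r^2-5-2\nu}{\nu+\kappa}=1-3\tau>0 .
\]
So for a sufficiently large fixed $r$, both $\Cf$ and $n^{1-3\tau-\eta}\Cf$ tend to zero as $k\to\infty$.

In either case the second claimed inequality holds for large $k$. So does \eqref{eq:small}, because $192\theta/\delta\le\Cf$.

Suppose that for all large $k$ and all $(\psi_1,\dots,\psi_N)\in\cU_k^N$ the method achieves $f(\hat x)-f^*\le1-2/k$ with probability at least $1/k$. Given the formulas, we simulate it. Its input, including a polynomial size bound $\Lambda$, depends only on $k$. At a query $\cx$, compute the exposed indices and try to decode their formulas from $\cx$. By Lemma~\ref{lem:leak}(b), this fails for at most one index, and we request that witness. By Lemma~\ref{lem:leak}(a), we can then return the exact answer. When the method stops, try to decode every $\psi_j$ from $\hat x^j$.

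The simulation takes polynomial time and makes at most $T=N-1$ requests. By Lemma~\ref{lem:leak}(c), it finds all witnesses with probability at least $1/k$. Lemma~\ref{lem:kpt} then gives $\NP\subseteq\Ppoly$, a contradiction.

Hence, for infinitely many $k$, there is an instance on which $f(\hat x)-f^*>1-2/k$ with probability greater than $1-1/k$. Taking such a $k$ large enough, and at least $2/\eta$, completes the proof.
\end{proof}

For the inner problem alone, a weaker assumption suffices.

\begin{corollary}[Hardness of the inexact oracle]\label{cor:oracle}
Let $\eta\in(0,1)$. Suppose that a randomized polynomial-time algorithm, given $C$, $\Cf$ and the abs-linear form at $x_0=0$ of any instance, solves \eqref{eq:sub} for $t=0$ and $\epsilon=n^{1-\eta}$ with probability at least $2/3$. Then $\NP=\RP$.
\end{corollary}

\begin{proof}
Choose $r$ as in the proof of Theorem~\ref{thm:main}(a), and let $N=2$ and $k$ be large. Let $\psi_1$ be a fixed formula with a known witness, and let $\psi_2\in\cU_k$ be the input. Since $u_1(0)=\delta$ and $u_2(0)=2\delta$, one has $\rho_2(0)\ge\delta-8\theta\ge\delta/2$. So the index $2$ is not exposed, and the abs-linear form at $0$ can be computed from $\psi_2$ in polynomial time.

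By \eqref{eq:onestep}, a solution $v_0$ of \eqref{eq:sub} satisfies $f(v_0)-f^*\le(1+n^{1-\eta}/2)\Cf\le1-2/k$. By Lemma~\ref{lem:leak}(c), it yields the witness of $\psi_2$. On an arbitrary formula, run this procedure within its time bound and accept only if a satisfying assignment is found. With the Valiant-Vazirani reduction, this places SAT in $\RP$.
\end{proof}

The models in this proof are explicit PL programs, or equivalently ReLU networks, that are within $\xi=\Cf/2$ of a convex function on $C$. Minimizing such a network to accuracy $n^{1-\eta}\xi$ is therefore NP-hard under randomized reductions. This is a counterpart for explicit inputs of the value-oracle bound in \cite{LR16}.

\begin{remark}[Euclidean model error]
By \eqref{eq:err}, $|f(y)-f_{PL,\cx}(y)|\le\gamma\|y-\cx\|_2^2$ on $C$ with $\gamma=\Cf/(2q)$. The diameter of $C$ is $D=\sqrt{2Nq}$, so $2\gamma D^2=2N\Cf$. Since $N$ is constant in Theorem~\ref{thm:main}(a), that statement also holds with the curvature bound $2\gamma D^2$ suggested in \cite{TPW26}.
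\end{remark}

\subsection{Matching upper bounds}

The following consequences of known results show that Theorem~\ref{thm:main}(a) and Corollary~\ref{cor:oracle} are sharp. For the second part we use \cite[Theorem~7 and Corollary~1]{BLNR15}. Let $f$ be convex and Lipschitz on a convex body in $\R^n$, and let $|\tilde f-f|\le\xi$ there. After the usual rounding of the body, simulated annealing returns a point $X$ with $\E f(X)-\min f=\cO(n\xi)$, using $n^{4.5}$ evaluations of $\tilde f$ up to logarithmic factors. That analysis is in real arithmetic, and we state the second part in the same model.

\begin{proposition}[Efficient methods]\label{prop:upper}
With $T$ queries and polynomial work, one can achieve:
\begin{enumerate}
\item[(a)] $f(\hat x)-f^*\le(1+\eta)GR/\sqrt{T+1}$, for any fixed $\eta>0$;
\item[(b)] $\E f(\hat x)-f^*=\cO(n\Cf/T)$, by solving \eqref{eq:sub} with $\epsilon=\cO(n)$ in expectation;
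\item[(c)] $f(\hat x)-f^*\le8\Cf/(T+1)$, if every model $f_{PL,x}$ with $x\in C$ is convex on $C$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) At its base point, the model has the same directional derivatives as $f$. At an interior point of $C$, lexicographic differentiation of the abs-linear form therefore gives a subgradient in polynomial time \cite{Gr13,KB13}. Start at $0$ and take $T$ projected subgradient steps with step-size $R/(G\sqrt{T+1})$. The classical estimate bounds the error of the average of the $T+1$ iterates by $GR/\sqrt{T+1}$. The projections are convex quadratic programs. To query only interior points, first contract $C$ and the starting point slightly towards an interior point. This contraction, together with rounding to polynomially many bits, costs at most the factor $1+\eta$.

(b) On $C_t=x_t+\alpha_t(C-x_t)$, the model at $x_t$ is within $\xi=\alpha_t^2\Cf/2$ of $f$. Let $x_{t+1}$ be the output of simulated annealing for this model on $C_t$. This solves \eqref{eq:sub} with $\epsilon=\cO(n)$ in expectation. By convexity, $\min_{C_t}f-f^*\le(1-\alpha_t)(f(x_t)-f^*)$. Hence, for an absolute constant $c$,
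\[
\E f(x_{t+1})-f^*\le(1-\alpha_t)\big(\E f(x_t)-f^*\big)+cn\alpha_t^2\Cf .
\]
Induction gives $\E f(x_T)-f^*\le4cn\Cf/(T+2)$.

(c) The inner problems are now convex, and their objectives can be evaluated in polynomial time. The ellipsoid method \cite{GLS88} solves \eqref{eq:sub} with $\epsilon=1$, and \eqref{eq:rate} applies.
\end{proof}

\section{Summary and outlook}\label{sec:out}

For a convex abs-smooth objective, abs-linearizations contain enough information for the smooth Frank-Wolfe rate. We showed that, unless $\NP\subseteq\Ppoly$, this information cannot always be used in polynomial time. In high dimension the worst-case guarantee falls back to that of the subgradient method, and any guarantee in terms of $\Cf$ alone loses a factor $n^{1-o(1)}$. The two convexity assumptions studied separately in \cite{TPW26} thus have different roles. Convexity of $f$ gives the rate, and convexity of the models makes it attainable efficiently.

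Our lower bounds are worst-case statements about the representation. The hard objectives are convex and piecewise linear on $C$, and they become easy once the witnesses are known or $f$ may be evaluated polynomially often at no cost.

Two questions remain open. First, the dependence on a growing budget is not settled. For polynomial-time methods, the number of abs-linearizations needed for accuracy $\Cf$ lies between $n^{1/3-o(1)}$ and $\cO(n)$. Second, it would be useful to know whether a condition on the representation, such as the linear independence kink qualification \cite{WG19}, permits an efficient dimension-free rate without convexity of the models.

\end{document}
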